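# The Price of a Sign: A Sharp Energy Law for the Sign Bias of Neural Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural quantum states perform better in bases where the Hamiltonian is stoquastic. This has been attributed to a bias of the neural tangent kernel, using networks whose output is the amplitude itself. Such networks are slow even for positive product states, so it has been unclear whether the signs are an obstacle in their own right. We prove that they are. Consider any local Hamiltonian whose ground state signs carry an extensive energy and which is stoquastic after a diagonal sign transformation, such as a bipartite Heisenberg antiferromagnet. Every real state whose signs are those of a polynomial of degree $d$ has an energy error of at least order $1/d^2$ per spin, whatever its amplitudes. The exponent is sharp, and no gap or weak coupling is assumed. As a consequence, a wide real network of any depth needs a time $\exp[\Omega(\varepsilon^{-1/2})]$, up to polynomial factors, to reach an error $\varepsilon$ per spin. For weakly coupled Ising models we exhibit a network which obeys this bound in one basis and is trained in polynomial time in the stoquastic basis.

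## I. Introduction

Neural Quantum States (NQS) are among the most accurate variational descriptions of many-body ground states [1]. Their optimization involves no negative sampling weights, and yet it deteriorates when the ground state has a non-trivial sign structure [2–4]. A known sign rule, such as that of Marshall [5], is therefore usually built into the basis before training.

Kol-Namer and Goldstein [6] proposed an explanation. In the infinite width limit, training is governed by the Neural Tangent Kernel (NTK), which favors slowly varying functions of the spins. They named the resulting preference for simple signs the sign bias, and showed that several of their performance metrics are optimized by the stoquastic basis.

Their network outputs the amplitude directly. Lotrič, Parameswaran and Pandey [7] pointed out that such a network needs an exponential time even for a generic positive product state, and developed a scaling theory for networks that output the logarithm of the amplitude. This leaves the original question open. **Once the amplitudes are no longer an obstacle, how much do the signs cost?**

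Existing bounds do not answer it. Those of Refs. [8–10] concern the Fourier spectrum of the whole wave function or of its logarithm, while the Fourier analysis of the signs alone in Ref. [11] is numerical. It is classical that the sign of a low degree polynomial cannot agree with a parity on most inputs [12]. But a variational state chooses its own inputs: it may concentrate on an exponentially small set where its signs happen to be right. We will see that this freedom is substantial, since it lets a constant degree reach any fixed accuracy per spin.

In this work we determine what the freedom is worth. With arbitrary amplitudes, signs of degree $d$ on $N$ spins cost an energy

$$
E(d)-E_g\asymp N/d^2 .
$$

The proof of the lower bound is non-perturbative. It uses the fact that distant moves in a short imaginary time path can be reordered. We then turn the bound into an exponential lower bound for networks, and complement it with a convergence theorem in the stoquastic basis.

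Sec. II fixes the setting and Sec. III lists the kernel properties we need. Sec. IV contains the energy law and its consequences for networks. In Sec. V we apply it to specific models and compare the two bases, and Sec. VI concludes. Proofs are given in the Appendixes.

## II. General framework and definitions

### II.A Neural Networks

Configurations are $\sigma\in\{-1,1\}^N$, with $N\ge2$. We write $\sigma_S=\prod_{i\in S}\sigma_i$, and $\sigma^T$ for $\sigma$ with the spins in $T$ flipped. All states are real, and $\langle E\rangle=\langle\psi|H|\psi\rangle/\langle\psi|\psi\rangle$.

We assume only that a network output $f(\sigma)$ supplies the signs of the state.

**Definition.** *Resolution.* A state $\psi$ takes its signs from $f$ with resolution $\gamma\in(0,1]$ if the configurations with $\operatorname{sgn}(\psi_\sigma)f(\sigma)<\gamma$ have total Born probability at most $N^{-4}$.

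The magnitudes $|\psi_\sigma|$ may come from $f$, from a second network, or from an oracle. Some resolution has to be specified, because multiplying $f$ by a tiny positive constant does not change its signs.

For example, let $\psi=\rho(f)$ with a sign-preserving readout satisfying $|\rho(z)|\le e|z|$ on $[-1,1]$. If the root mean square of $\psi_\sigma$ is at least $\gamma_0\in(0,1]$, the definition holds with $\gamma=\gamma_0/(eN^2)$. This covers the linear readout of Ref. [6], readouts of $\sinh$ type (cf. [13]), and

$$
\rho(z)=\begin{cases}ez,&|z|\le1,\\ \operatorname{sgn}(z)\,e^{|z|},&|z|\ge1.\end{cases}\tag{1}
$$

In the infinite width limit [14], the initial output $f_0$ is Gaussian. Its mean is a constant and its covariance is the Conjugate Kernel (CK) $K$. We allow $K=0$, which is obtained by pairing hidden units with opposite output weights [15].

Changing the output by $v$ requires a parameter displacement of length at least $\|v\|_\Theta=\langle v|\Theta^{-1}|v\rangle^{1/2}$, where $\Theta$ is the NTK. This norm is infinite outside the range of $\Theta$.

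### II.B Many-Body Spin Hamiltonians

Let $H=\sum_a h_a$, with $\|h_a\|\le1$. Each $h_a$ acts on a nonempty set $\Lambda_a$ of at most $k$ spins, and each $\Lambda_a$ meets at most $D$ of the supports, itself included. There are then at most $DN$ terms.

Each term is either diagonal or a *move*, $h_a=\pm A_a$. Here $A_a$ is symmetric, has non-negative entries, and connects $\sigma$ only to $\sigma^{T_a}$, for a fixed nonempty $T_a\subset\Lambda_a$. Up to a rescaling, every real local Hamiltonian of bounded degree has this form: group its off-diagonal elements by the spins they flip, and then by sign.

**Definition.** *Curable Hamiltonian.* $H$ is curable if there is a diagonal matrix $\chi$ with entries $\pm1$ such that $\chi h_a\chi=-A_a$ for every move.

Then $\chi H\chi$ is stoquastic. The sign transformations of Ref. [6] are the case $\chi=Z_S=\prod_{i\in S}Z_i$, but we do not require $\chi$ to be local.

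Let $E_g$ be the ground state energy, and let $E_+$ be the lowest energy of a state with non-negative amplitudes.

**Definition.** *Sign energy.* $H$ has sign energy $\mu\in(0,1]$ if $E_+-E_g\ge\mu N$.

If $E_+-E_g=o(N)$, the ground state energy per spin is reached without learning any sign. Thus a fixed $\mu>0$ just says that the signs matter.

### II.C Sign Patterns

An *$m$-cube* is specified by a configuration and by disjoint nonempty sets $T_1,\dots,T_m$ of at most $k$ spins each. Its vertex $\sigma(x)$, for $x\in\{-1,1\}^m$, is obtained by flipping those $T_j$ with $x_j=-1$. We write $\pi(x)=x_1\cdots x_m$ for the parity.

**Definition.** *Blindness.* A pattern $s:\{-1,1\}^N\to\{-1,0,1\}$ is $m$-blind if, on every $m$-cube, $s(\sigma(x))=\pi(x)$ holds for at most $15/16$ of the vertices.

Changing the base configuration gives the same bound for $-\pi$. Replacing values of $s$ by zero preserves blindness.

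## III. Kernel Properties

We call a kernel *standard* if it is a non-negative combination, of total weight at most one, of the kernels

$$
\Big(p_0+\sum_{i=1}^Np_i\sigma_i\sigma_i'\Big)^n,\qquad p_i\ge0,\quad\sum_{i=0}^Np_i=1,\quad n=0,1,\dots\tag{2}
$$

The first property below is known. The other two are proved in App. A.

1. The NTK and CK of a fully connected network of any depth are power series in $\sigma\cdot\sigma'/N$ with non-negative coefficients [16,17]. After normalization they are standard.

2. On any cube, a standard kernel takes the form $\sum_U\theta_Ux_Ux'_U$, with $0\le\theta_U\le2^{-\lfloor|U|/2\rfloor}$.

3. Consider one hidden layer whose units are divided equally among a family $\mathcal Q$ of receptive fields, with the standard NTK
$$
\Theta=\frac1{|\mathcal Q|}\sum_{Q\in\mathcal Q}\Phi\Big(\frac12+\frac1{2|Q|}\sum_{i\in Q}\sigma_i\sigma_i'\Big).\tag{3}
$$
Here $\Phi(y)=\sum_nc_ny^n$, with $c_n\ge0$ and $\Phi(1)=1$. Suppose that $c_n+c_{n+1}\ge\nu^n$ for all $n\ge1$ and some $\nu>0$. Then for $\emptyset\ne S\subset Q\in\mathcal Q$, the coefficient of $\sigma_S\sigma'_S$ obeys
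$$
\theta_S\ge\frac{|S|!}{4|\mathcal Q|}\Big(\frac{\nu}{2|Q|}\Big)^{|S|}.\tag{4}
$$

The assumption in Property 3 holds for ReLU and erf units whose preactivation has unit variance, half of it due to the bias. In those cases the coefficients of $\Phi$ dominate those of a positive multiple of $y\arcsin y$ and of $\arcsin(2y/3)$, respectively.

## IV. Main Results

Throughout this section $H$ is curable and has sign energy $\mu$. The proofs are in App. B.

### IV.A The Energy of Blind Signs

**Theorem 1.** *There is $c_0=c_0(D,\mu)>0$ such that, for $1\le m\le c_0N$, every state whose pattern $\operatorname{sgn}\psi$ is $m$-blind satisfies*

$$
\langle E\rangle-E_g\ \ge\ \frac{\mu N}{1024\,m}.
$$

The mechanism is as follows. As in fixed-node methods [18], the energy is bounded below by that of imaginary time paths confined to the region where the signs are right. In a time of order $m/N$, a path makes about $m$ sign-changing moves, mostly far from each other. Their times are independent, so the midpoint of the path is spread over an $m$-cube, on which the correct sign is the parity.

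A blind pattern is wrong on a constant fraction of that cube. Confinement therefore removes a constant fraction of the weight in a time of order $m/N$, which amounts to an energy of order $N/m$.

### IV.B The Sharp Law

Let $E(d)$ be the lowest energy of a state for which some polynomial $p$ of degree at most $d$ satisfies $\psi_\sigma p(\sigma)>0$ wherever $\psi_\sigma\neq0$. The coefficients of $p$ are unrestricted, and $E(0)=E_+$.

**Theorem 2.** *For $4(d+1)^2\le c_0N$,*

$$
E(d)-E_g\ \ge\ \frac{\mu N}{4096\,(d+1)^2}.
$$

*If $\chi=Z_S$ for some $S$, then for every $d$,*

$$
E(d)-E_g\ \le\ \frac{\pi^2k^2D\,N}{2\,(d+2)^2}.
$$

The exponent depends neither on the dimension nor on the phase of the model. The upper bound is attained by squeezing the magnetization of $S$ into a window of $d+1$ values, inside which a polynomial of degree $d$ can alternate in sign. The lower bound shows that no other use of the amplitudes does better by more than a constant factor.

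### IV.C Networks

**Theorem 3.** *Let $\Theta$ and $K$ be standard. Fix $R\ge1$ and $\gamma\in(0,1]$, and put $L=\ln(NR/\gamma)$. There are an absolute constant $c>0$ and a constant $c_1(D,\mu)>0$ such that, if $L\le c_1\sqrt N$, the following holds with probability at least $1-e^{-N}$ over $f_0$. For every $f$ with $\|f-f_0\|_\Theta\le R$, every state taking its signs from $f$ with resolution $\gamma$ satisfies*

$$
\langle E\rangle-E_g\ \ge\ c\,\mu N/L^2 .
$$

The theorem concerns the whole ball of radius $R$, so it applies to every loss and every optimizer.

For example, consider Stochastic Reconfiguration, $\dot\theta=-(\mathsf S+\lambda)^{-1}\nabla\langle E\rangle$, with $\mathsf S\ge0$ and diagonal shift $\lambda\in(0,1]$. Plain gradient flow is the case $\mathsf S=0$, $\lambda=1$. We have $\lambda\|\dot\theta\|^2\le-d\langle E\rangle/dt$, and the energy can drop by at most $2DN$. By Cauchy–Schwarz, the displacement up to time $t$ is at most $(2DNt/\lambda)^{1/2}$. This gives the following.

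**Corollary 1.** *Let $\varepsilon\ge1/N$ and $t\ge1$. Suppose that, with probability greater than $e^{-N}$, such a flow reaches $\langle E\rangle-E_g\le\varepsilon N$ by time $t$ with resolution $\gamma$. Then*

$$
\frac{Nt}{\lambda\gamma}\ \ge\ \exp\!\big(c_2\,\varepsilon^{-1/2}\big),\qquad c_2=c_2(D,\mu)>0 .
$$

The obstruction also survives feature learning, as long as the hidden weights remain moderate.

**Theorem 4.** *Let $f=b_0+\sum_ja_j\operatorname{erf}(w_j\cdot\sigma+b_j)$ have any width, with $\sum_j|a_j|\le R$ and $\|w_j\|_2\le B$, where $R,B\ge1$. Put $L=kB^2\ln(NBR/\gamma)$. If $L\le c_1\sqrt N$, every state taking its signs from $f$ with resolution $\gamma$ satisfies $\langle E\rangle-E_g\ge c\mu N/L^2$.*

## V. The Sign Bias and Basis Dependence

The proofs for this section are in App. C.

### V.A The Marshall Sign Rule

**Proposition 1.** *On a bipartite graph of maximal degree $\Delta$ without isolated sites, the antiferromagnet $H=\sum_{\langle i,j\rangle}(1+\vec\sigma_i\cdot\vec\sigma_j)/2$ is cured by $Z_S$, with $S$ one sublattice. It has sign energy $\mu=1/(10\Delta^3)$.*

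All the results of Sec. IV therefore hold for the Heisenberg model on such graphs, in every dimension and also within a magnetization sector. Without the Marshall rule, a wide real network needs a time $e^{\Omega(\sqrt N)}$ to reach a total energy error of order one, unless its resolution or diagonal shift is correspondingly small.

### V.B Polynomial versus Exponential Training

We now show that the exponential cost can be due entirely to the basis. On a connected graph of maximal degree $\Delta$, let

$$
H_\mp=\mp\sum_iX_i+V,\qquad V=\sum_i\eta_iZ_i+\sum_{\langle i,j\rangle}J_{ij}Z_iZ_j,\qquad|\eta_i|+\sum_j|J_{ij}|\le\frac16 .\tag{5}
$$

The couplings may have any signs. $H_-$ is stoquastic, and $H_+$ is its conjugate by $\prod_iZ_i$. For $H_+$ we have $E_+\ge-N/6$ and $E_g\le-N$, so it has sign energy $5/6$.

We train by variance minimization with frozen sampling weights [19]. Let $E_{\rm loc}(\sigma)=(H\psi)_\sigma/\psi_\sigma$ and let $p_\sigma$ be the Born distribution. Let $\mathcal F(\phi)$ be the derivative of

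$$
\tfrac12\sum_\sigma p_\sigma\big(E_{\rm loc}(\sigma)-\langle E\rangle\big)^2
$$

under a change of $f$ in the direction $\phi$, with $p$ and $\langle E\rangle$ held fixed. This is a lattice form of the Wasserstein update of Ref. [20]. With exact averages, as in Ref. [6], the infinite width dynamics is

$$
\dot f(\sigma)=-\mathcal F\big(\Theta(\sigma,\cdot)\big).\tag{6}
$$

**Theorem 5.** *Let $0<\varepsilon\le1/2$ and $r=\lceil15\ln(3/\varepsilon)\rceil$. Use the readout (1) and a kernel as in Property 3, with $\mathcal Q$ the connected sets of at most $r+1$ sites. There is a time $T\le N\varepsilon^{-C}$, with $C=C(\Delta,\nu)$, such that the flow (6) for $H_-$, started from a constant $f_0\ge2+3N^2T$, satisfies*

$$
\frac1T\int_0^T\big(\langle E\rangle_t-E_g\big)\,dt\le\varepsilon N,\qquad\|\dot f\|_\Theta\le3N^2\ \text{ on }[0,T].
$$

*For a fully connected layer, the same holds with $T\le N^{C\ln(1/\varepsilon)}$.*

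Taking $\varepsilon=1/N$ and applying Theorem 3 with $K=0$ gives the separation.

**Corollary 2.** *The locally connected network of Theorem 5 reaches $\langle E\rangle-E_g\le1$ for $H_-$ in polynomial time, along a parameter path of polynomial length. For $H_+$, every output of the same network with $\langle E\rangle-E_g\le1$ either lies at a parameter distance $e^{\Omega(\sqrt N)}$ from the initialization, or has root mean square amplitude $e^{-\Omega(\sqrt N)}$.*

The two Hamiltonians have the same spectrum, and their ground states have the same entanglement and the same Born distribution.

### V.C Frustration

The lower bounds pass to any $H'$ satisfying $H'-E_g'\ge\alpha(H-E_g)$ with $\alpha>0$, at the cost of a factor $\alpha$.

An example is the Shastry–Sutherland model [21], with dimer coupling $1$ and square lattice coupling $0\le J<1/2$. It equals $(1-2J)$ times the decoupled dimer Hamiltonian, plus Heisenberg triangles which are all minimized by the dimer state. Proposition 1 applies to the decoupled dimers, so the lower bounds hold for this frustrated model.

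Curability cannot simply be dropped, however.

**Proposition 2.** *For even $N$, the Hamiltonian $H=\frac14\sum_{j=1}^{N/2}(1+X_{2j-1})(1+X_{2j})$ has sign energy $1/8$, but $E(d)-E_g=O(N/d^4)$.*

## VI. Conclusions and Future Outlook

We have separated the cost of the signs from that of the amplitudes and determined its order. For a curable Hamiltonian with extensive sign energy, signs of degree $d$ cost at least order $N/d^2$, and this is attained for Marshall-type rules. A wide network gains degree only logarithmically with its training time. Thus the sign bias proposed in Ref. [6] persists for every sign-preserving real readout, and it can turn a polynomial training problem into a stretched exponential one.

The constants are far from optimal, so the results are asymptotic. The convergence theorem is limited to weak coupling and to variance minimization.

The restriction to real readouts is essential. A complex phase $e^{i\varphi}$ reproduces the Marshall sign with a linear $\varphi$, and real networks with large hidden weights or periodic readouts can also compute parities. Theorem 1 gives a test for any such proposal: to reach an error $\varepsilon$ per spin, a real ansatz must reproduce a parity on most of some cube of dimension of order $1/\varepsilon$.

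It remains open whether a power law holds for general frustrated models. By Proposition 2, its exponent would have to depend on the model.

## Appendix

### App. A Proofs for Sec. III

**Proof of Property 2.** On a cube, the kernel (2) becomes $(p_0'+\sum_jp_j'x_jx_j')^n$ for another probability vector $p'$. Draw $n$ indices independently from $p'$. Then $\theta_U$ is the probability that $U$ is the set of nonzero indices drawn an odd number of times.

Choose $\lfloor|U|/2\rfloor$ disjoint pairs in $U$, and condition on the number of draws that fall in each pair. The splittings within different pairs are then independent. Consider a pair with $l$ draws, and let $q$ be the relative probability of its first member. Both counts are odd with probability $0$ if $l$ is odd, and with probability $[1-(1-2q)^l]/2\le1/2$ if $l$ is even. This proves the bound for (2), and it is preserved by mixtures. ∎

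**Proof of Property 3.** Let $s=|S|$, and pick $n\in\{s,s+1\}$ with $c_n\ge\nu^s/2$. In the term of the field $Q$, the first $s$ draws enumerate $S$ with probability $s!/(2|Q|)^s$. The remaining draw, if there is one, is the index $0$ with probability $1/2$. ∎

### App. B Proofs for Sec. IV

**Proof of Theorem 1.** Call a move *odd* if $h_a=+A_a$, and let $P$ be the sum of the odd moves. Let $V$ be the sum of the diagonal terms, and set

$$
G=\chi H\chi=V-\sum_aA_a=H-2P .
$$

The operator $G+P$ is stoquastic, so it has a normalized non-negative ground state $\zeta$. Since $H=2(G+P)-G$, we have $E_+\le2\langle\zeta|G+P|\zeta\rangle-E_g$. Hence $G+P\ge E_g+\mu N/2$. Averaging this with $G\ge E_g$ gives

$$
G+P/2\ \ge\ E_g+\mu N/4 .\tag{7}
$$

We use the parameters

$$
u=\frac{8m}\mu,\qquad\tau=\frac uN,\qquad c_0=\frac{\mu\,e^{-72D/\mu}}{104D^2}.
$$

For $m\le c_0N$ they satisfy $13D^2\tau\le e^{-72D/\mu}$, and in particular $2D\tau\le1$.

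*Step 1: confinement.* Write $\chi\psi=\phi_+-\phi_-$, with $\phi_\pm\ge0$ of disjoint supports. Since $\langle\phi_+|G|\phi_-\rangle\le0$,

$$
\langle\psi|H|\psi\rangle\ge\langle\phi_+|G|\phi_+\rangle+\langle\phi_-|G|\phi_-\rangle .
$$

So one of $\phi_\pm$, after normalization, is a vector $\xi\ge0$ with $\langle\xi|G|\xi\rangle\le\langle E\rangle$. On its support $\Omega$ we have $\operatorname{sgn}\psi=\chi$, up to one global sign.

Let $\Pi$ be the projector onto $\Omega$. The Jensen and Cauchy–Schwarz inequalities give $e^{-\tau\langle E\rangle}\le\langle\xi|e^{-\tau G}|\xi\rangle\le\|\Pi e^{-\tau G}\xi\|$. Therefore

$$
e^{-2\tau\langle E\rangle}\le\langle\xi|e^{-\tau G}\,\Pi\,e^{-\tau G}|\xi\rangle .\tag{8}
$$

*Step 2: paths.* Expand the exponentials in the moves. A path consists of an initial configuration $\sigma^{(0)}$ and jumps $a_1,\dots,a_n$ at times $0<t_1<\dots<t_n<2\tau$. The $j$th jump flips $T_{a_j}$ and produces $\sigma^{(j)}$. The weight of the path is

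$$
\xi_{\sigma^{(0)}}\,\xi_{\sigma^{(n)}}\prod_{j=1}^n\langle\sigma^{(j)}|A_{a_j}|\sigma^{(j-1)}\rangle\;e^{-\int_0^{2\tau}V(\sigma(t))dt}\,dt_1\cdots dt_n .
$$

This defines a positive measure $W$ of total mass $\langle\xi|e^{-2\tau G}|\xi\rangle\le Z:=e^{-2\tau E_g}$. The right side of (8) equals $W(\sigma(\tau)\in\Omega)$.

Call two moves *neighbors* if some support $\Lambda_c$ meets both of their supports. Each move has at most $D^2$ neighbors, itself included. A jump is *isolated* if no other jump of the path is its neighbor. A path is *good* if it has at least $2m$ isolated odd jumps, and *bad* otherwise.

*Step 3: good paths leave $\Omega$.* Condition on the initial configuration, on the set $I$ of isolated odd jumps, with $|I|\ge2m$, and on all the other jumps together with their times. The remaining variables are the times $(t_a)_{a\in I}\in(0,2\tau)^I$.

The final configuration and the matrix elements do not depend on these times. A diagonal term whose support meets $\Lambda_a$, with $a\in I$, is affected by no other jump. Hence

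$$
\int_0^{2\tau}V\,dt=\text{const}+\sum_{a\in I}v_at_a,\qquad|v_a|\le2D .
$$

The times are therefore independent, and $t_a<\tau$ has probability $(1+e^{-v_a\tau})^{-1}\in[\frac14,\frac34]$.

So $\sigma(\tau)$ is a random vertex, with independent coordinates, of a cube spanned by the sets $T_a$, $a\in I$. On every edge in direction $a$, the matrix element of $A_a$ is the same nonzero factor that appears in the weight. Since $a$ is odd, $\chi$ changes sign along that edge. Thus $\chi=\pm\pi$ on the cube.

Each coordinate can be generated by using a fair coin with probability $1/2$, and a suitably biased coin otherwise. With probability at least $1/2$, at least $m$ of the coins used are fair. In that case, fix all coordinates except $m$ fair ones. Then $\sigma(\tau)$ is uniform on an $m$-cube, and by blindness it lies outside $\Omega$ with probability at least $1/16$. Consequently

$$
W(\sigma(\tau)\in\Omega)\le\tfrac{31}{32}W(\text{good})+W(\text{bad})\le\tfrac{31}{32}Z+\tfrac1{32}W(\text{bad}).\tag{9}
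$$

*Step 4: bad paths have small weight.* A bad path has at most $4m$ odd jumps, or at least $2m$ jumps that are not isolated.

Let $n_o$ be the number of odd jumps. By (7),

$$
\int2^{-n_o}\,dW=\langle\xi|e^{-2\tau(G+P/2)}|\xi\rangle\le Ze^{-4m}.
$$

Hence $W(n_o\le4m)\le(2/e)^{4m}Z<0.3\,Z$.

For the other case, note that all paths with a given sequence $a_1,\dots,a_n$ have total weight at most $e^{2Du}(2\tau)^n/n!$. This follows from $\|A_a\|\le1$ and $\|V\|\le DN$. There are at most $(DN)^n$ sequences, and $Z\ge e^{-2Du}$. Therefore

$$
W(n>13Du)\le e^{2Du}\,2^{-13Du}\sum_n\frac{(4Du)^n}{n!}\le e^{8Du}\,2^{-13Du}Z\le e^{-8}Z .
$$

Now let $n\le13Du$, and suppose that at least $2m$ jumps are not isolated. Then at least $m$ jumps have an earlier neighbor, or at least $m$ have a later one. Choose $m$ such positions, and then choose the moves in forward or backward order, respectively. Each chosen position allows at most $D^2n$ moves. The number of sequences is thus at most

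$$
2\cdot2^n(D^2n)^m(DN)^{n-m}\le2\,(2DN)^n(13D^2\tau)^m .
$$

Their weight, summed over $n$, is at most

$$
2e^{8Du}(13D^2\tau)^mZ\le2e^{-8Dm/\mu}Z\le2e^{-8}Z .
$$

Altogether $W(\text{bad})\le Z/2$. Equations (8) and (9) now give $e^{-2\tau(\langle E\rangle-E_g)}\le63/64$, so

$$
\langle E\rangle-E_g\ge\frac1{128\tau}=\frac{\mu N}{1024\,m}.\qquad∎
$$

The next lemma and its proof are due to Aspnes, Beigel, Furst and Rudich [12].

**Lemma 1.** *If $p$ has degree at most $d$ on $\{-1,1\}^m$ and $m=4(d+1)^2$, then $p\pi>0$ on at most $3/4$ of the vertices.*

*Proof.* Let $Y=\{p\pi\le0\}$. Suppose a nonzero multilinear polynomial $q$ of degree less than $(m-d)/2$ vanishes on $Y$. Then $\sum_xq^2p\pi>0$, which is impossible because $\deg(q^2p)<m$. Counting dimensions, and using $\binom mj\le2^m/\sqrt m$, we get

$$
|Y|\ge\sum_{j<(m-d)/2}\binom mj\ge2^m\Big(\frac12-\frac{d+1}{2\sqrt m}\Big)=\frac{2^m}4.\qquad∎
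$$

**Proof of Theorem 2.** On a cube each spin is constant or equals $\pm x_j$, so restriction does not increase the degree. By Lemma 1 the sign pattern is $4(d+1)^2$-blind, and Theorem 1 gives the lower bound.

The upper bound is a standard localization argument (cf. [22]). Let $g\ge0$ be a normalized ground state of $G$, and let $A=\sum_aA_a$. For any diagonal $\phi$,

$$
\langle\phi g|G-E_g|\phi g\rangle=\tfrac12\sum_{\sigma,\sigma'}A_{\sigma\sigma'}\,g_\sigma g_{\sigma'}(\phi_\sigma-\phi_{\sigma'})^2 .\tag{10}
$$

Let $\varphi(n)\propto\sin\frac{\pi n}{d+2}$ for $1\le n\le d+1$ and $\varphi(n)=0$ otherwise, normalized in $\ell^2(\mathbb Z)$. Its first difference has norm $2\sin\frac{\pi}{2(d+2)}\le\frac\pi{d+2}$. Let $n(\sigma)$ be the number of down spins in $S$, and put $\phi_j(\sigma)=\varphi(n(\sigma)-j)$ for $j\in\mathbb Z$.

We have $\sum_j\|\phi_jg\|^2=1$. A move changes $n$ by at most $k$, so the sum of (10) over $j$ is at most

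$$
\frac{\pi^2k^2}{2(d+2)^2}\langle g|A|g\rangle\le\frac{\pi^2k^2DN}{2(d+2)^2}.
$$

Some $\psi=\chi\phi_jg$ therefore has the claimed energy. On its support, its sign is $(-1)^n$ for $d+1$ consecutive values of $n$. This is the sign of a polynomial of degree $d$ in $n$. ∎

**Proof of Theorem 3.** Let $d=\lceil C_0L\rceil$ and $m=4(d+1)^2$. Choose the absolute constant $C_0$ so large that

$$
R\,2^{-d/4}\le\gamma/8,\qquad\gamma^22^{d/2}/128\ge N\ln(2N+2)+N .
$$

Choose $c_1$ so small that $m\le c_0N$. We show that $s=\operatorname{sgn}(f)\mathbf 1_{|f|\ge\gamma}$ is $m$-blind for all admissible $f$ at once.

Fix an $m$-cube, equipped with the $L^2$ norm of the uniform probability measure. Write $v^>$ for the part of a function $v$ of degree above $d$. In the space of such parts, let $\mathcal C$ be the set of $z$ for which some $p$ of degree at most $d$ makes $(p+z)\pi>0$ on more than $7/8$ of the vertices. This set has two properties.

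(i) $\mathcal C$ and $-\mathcal C$ are disjoint. Otherwise the sum of the two polynomials would contradict Lemma 1.

(ii) If $s=\pi$ on more than $15/16$ of the vertices, then $\mathcal C$ contains the ball of radius $\gamma/4$ around $f^>$. Indeed, by Chebyshev's inequality, a function of norm at most $\gamma/4$ has magnitude at least $\gamma$ on at most $1/16$ of the vertices.

Let $v=f-f_0$. Restriction does not increase a kernel norm, so the Fourier coefficients of $v$ on the cube satisfy $\sum_Uv_U^2/\theta_U\le R^2$. Property 2 gives $\|v^>\|\le R2^{-d/4}\le\gamma/8$. If blindness fails on this cube for any admissible $f$, then by (ii),

$$
\operatorname{dist}(f_0^>,\mathcal C^{\,c})\ge\gamma/8 .\tag{11}
$$

The vector $f_0^>$ is a centered Gaussian, so by (i) this distance vanishes with probability at least $1/2$. By Property 2 applied to $K$, the distance is a $2^{-d/4}$-Lipschitz function of independent standard Gaussians. Gaussian concentration [23] states that an $\ell$-Lipschitz function of such variables exceeds its median by $y$ with probability at most $e^{-y^2/2\ell^2}$. Hence (11) has probability at most $\exp(-\gamma^22^{d/2}/128)$.

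There are at most $2^N(m+1)^N\le(2N+2)^N$ cubes. A union bound proves blindness with probability at least $1-e^{-N}$.

Finally, delete from $\psi$ the entries with $\operatorname{sgn}(\psi_\sigma)f(\sigma)<\gamma$. This changes the energy by at most $2\|H\|N^{-2}\le2D/N$, and leaves an $m$-blind sign pattern. By Theorem 1,

$$
\langle E\rangle-E_g\ge\frac{\mu N}{1024\,m}-\frac{2D}N\ge\frac{\mu N}{2048\,m},
$$

where the last step uses $m\le c_0N$ and $c_0\le\mu/(4096D)$. Since $m=O(L^2)$, this is the claim. ∎

**Proof of Theorem 4.** On a cube, a preactivation takes the form $b+\sum_j\delta_jx_j$, with $\sum_j\delta_j^2\le\beta^2:=kB^2$.

The squared norm of the part of $e^{i\omega\sum_j\delta_jx_j}$ of degree above $d$ equals $\mathbb P(Y>d)$. Here $Y$ is a sum of independent Bernoulli variables with means $\sin^2(\omega\delta_j)$. With $y=1/(4\beta^2)$, Markov's inequality gives

$$
\mathbb P(Y>d)\le\frac{\mathbb E(1+y)^Y-1}{(1+y)^{d+1}-1}\le\frac{e^{y\omega^2\beta^2}-1}{y(1+y)^d}\le\omega^2\beta^2e^{\omega^2/4}(1+y)^{-d}.
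$$

Inserting this in $\operatorname{erf}z=\frac2\pi\int_0^\infty e^{-\omega^2/4}\,\frac{\sin\omega z}{\omega}\,d\omega$ yields

$$
\|f^>\|\le2\beta R\,(1+y)^{-d/2}.
$$

This is at most $\gamma/4$ for $d=\lceil C_0L\rceil$ with a large absolute constant $C_0$. If blindness failed, (ii) would give $0\in\mathcal C$, contradicting (i). The last paragraph of the previous proof completes the argument. ∎

### App. C Proofs for Sec. V

**Proof of Proposition 1.** Each bond term is a swap of two spins, and has non-negative entries. Hence $E_+\ge0$. Its off-diagonal part flips exactly one spin of $S$, so $Z_S$ cures $H$.

A greedy choice gives at least $N/(4\Delta^2)$ disjoint bonds, no two of which are joined by another bond. Start from the Néel state and put $\cos\vartheta\,|{\uparrow\downarrow}\rangle-\sin\vartheta\,|{\downarrow\uparrow}\rangle$ on each chosen bond, with $\tan\vartheta=1/(2\Delta)$. The energy per chosen bond is at most $-\sin2\vartheta+2\Delta\sin^2\vartheta\le-2/(5\Delta)$. ∎

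**Proof of Proposition 2.** $H$ is positive semidefinite and annihilates $|-\rangle^{\otimes N}$, so $E_g=0$. Its entries are non-negative and its diagonal equals $N/8$, so $E_+=N/8$.

Let $\varphi$ be a smooth bump sampled on $d+1$ consecutive integers and normalized in $\ell^2(\mathbb Z)$. Its second difference $\varphi''$ has norm $O(d^{-2})$. Let $\psi_j=\varphi(n-j)|-\rangle^{\otimes N}$, where $n$ counts all the down spins. Then

$$
\sum_j\|\psi_j\|^2=1,\qquad\sum_j\langle\psi_j|H|\psi_j\rangle=\frac N{32}\|\varphi''\|^2 .
$$

The signs of each $\psi_j$ have degree at most $d$. ∎

We turn to Theorem 5. Write $\nabla_iF(\sigma)=F(\sigma^{\{i\}})-F(\sigma)$. Let $\ell(S)$ be the least number of edges of a connected subgraph containing $S$. The first lemma uses the method of Kirkwood and Thomas, in the fixed point form of Datta and Kennedy [24].

**Lemma 2.** *The ground state of $H_-$ is $g=e^F$, where $F=\sum_{S\ne\emptyset}F_S\sigma_S$ satisfies*

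$$
\|F\|_*:=\max_j\sum_{S\ni j}2|S|\,(1.07)^{\ell(S)}|F_S|\le\frac14 .
$$

*Proof.* We have $\nabla_iF=-2\sum_{S\ni i}F_S\sigma_S$. The local energy $V-\sum_ie^{\nabla_iF}$ is constant exactly when

$$
F=F^{(1)}+\sum_{n\ge2}\frac{\mathcal M_n(F,\dots,F)}{n!}.
$$

Here, for $S\neq\emptyset$,

$$
F^{(1)}_S=-\frac{V_S}{2|S|},\qquad\mathcal M_n(F^1,\dots,F^n)_S=\frac1{2|S|}\Big[\sum_i\prod_l\nabla_iF^l\Big]_S .
$$

By (5), $\|F^{(1)}\|_*\le1.07/6$.

A term of $\mathcal M_n$ comes from sets $S_1,\dots,S_n$ that all contain $i$ and whose symmetric difference is $S$. Thus $\ell(S)\le\sum_l\ell(S_l)$. If $j\in S$, then $j$ lies in some $S_l$, and the sum over $i\in S_l$ produces the factor $|S_l|$. It follows that $\|\mathcal M_n(F^1,\dots,F^n)\|_*\le n\prod_l\|F^l\|_*$.

On the ball of radius $1/4$, the fixed point map therefore has norm at most $1.07/6+(e^{1/4}-1)/4<1/4$. Its Lipschitz constant is at most $\frac54e^{1/4}-1<1$. Its fixed point gives a positive eigenvector, which is the ground state by the Perron–Frobenius theorem. ∎

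In particular, with $\kappa_{ij}=\max_\sigma|\nabla_i\nabla_jF|$,

$$
|\nabla_iF|\le\tfrac14,\qquad\sum_{j\ne i}\kappa_{ij}\le\tfrac12 .\tag{12}
$$

From now on $\psi\propto e^f$ is normalized. We label the ends of an edge of the hypercube by $1,2$. A square in the directions $i,j$ has $i$-edges $(1,2),(3,4)$ and $j$-edges $(1,3),(2,4)$. Differentiating the local energy gives

$$
\mathcal F(\phi)=\sum_{\rm edges}\psi_1\psi_2\,\big[E_{\rm loc}(2)-E_{\rm loc}(1)\big](\phi_2-\phi_1).\tag{13}
$$

Substituting the definition of $E_{\rm loc}$, this becomes

$$
\mathcal F(\phi)=\sum_{\rm edges}\big[\psi_1\psi_2(V_2-V_1)+\psi_2^2-\psi_1^2\big](\phi_2-\phi_1)+2\sum_{\rm squares}(\psi_1\psi_4-\psi_2\psi_3)(\phi_1+\phi_4-\phi_2-\phi_3).
$$

Each direction contributes at most $\frac73\|\phi\|_\infty$, and each pair of directions at most $4\|\phi\|_\infty$. Directions on which $\phi$ does not depend contribute nothing. Hence

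$$
|\mathcal F(\phi)|\le3N^2\|\phi\|_\infty,\qquad|\mathcal F(\sigma_S)|\le3|S|^2 .\tag{14}
$$

The next lemma is an entropy dissipation inequality. It is modeled on the continuum inequalities of Ref. [25] and the discrete Bochner method of Ref. [26].

**Lemma 3.** *For every real $f$, $\ \mathcal F(f-F)\ge\frac14(\langle E\rangle-E_g)$.*

*Proof.* Write $\psi=gu$, so that $f-F=\ln u$ up to a constant. Put

$$
\mathcal D_{12}=(u_2^2-u_1^2)\ln\frac{u_2}{u_1}\ \ge\ 2(u_2-u_1)^2 .
$$

We have $E_{\rm loc}-E_g=\sum_je_j$, where

$$
e_j(\sigma)=\frac{g(\sigma^{\{j\}})}{g(\sigma)}\Big(1-\frac{u(\sigma^{\{j\}})}{u(\sigma)}\Big).
$$

Insert this in (13), with $\phi=\ln u$. On an $i$-edge, the term $j=i$ gives

$$
(g_1^2u_1+g_2^2u_2)(u_2-u_1)\ln\frac{u_2}{u_1}\ \ge\ e^{-1/4}g_1g_2\mathcal D_{12}.
$$

For $j\ne i$, the two $i$-edges of a square give

$$
g_1g_4(u_1u_4-u_2u_3)\ln\frac{u_1u_4}{u_2u_3}+(g_1g_4-g_2g_3)\Big[u_2(u_1-u_3)\ln\frac{u_2}{u_1}+u_3(u_4-u_2)\ln\frac{u_3}{u_4}\Big].
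$$

The contribution of $e_i$ on the two $j$-edges is the same expression with $2\leftrightarrow3$. The first term is non-negative. For the others we use

$$
u_2|u_1-u_3|\Big|\ln\frac{u_2}{u_1}\Big|+u_3|u_1-u_2|\Big|\ln\frac{u_3}{u_1}\Big|\le\mathcal D_{12}+\mathcal D_{13},\tag{15}
$$

together with the same inequality at the corner $4$.

To prove (15), scale to $u_1=1$ and let $q(y)=(1+y)\ln(1+y)$. We claim that $z|\ln z|\le q(|z-1|)\le(1+z)|\ln z|$ for all $z>0$. For $z\ge1$ this is clear, and for $z<1$,

$$
z|\ln z|\le1-z\le q(1-z)\le2(1-z)\le(1+z)|\ln z| .
$$

Since $q$ is increasing, $q(y)y'+q(y')y\le q(y)y+q(y')y'$. Taking $y=|u_2-1|$ and $y'=|u_3-1|$ proves (15).

By (12), $|g_1g_4-g_2g_3|\le2e^{1/4}\sinh(\kappa_{ij}/2)\,g_1g_2$, and likewise with any other edge of the square in place of $(1,2)$. Also $\sum_{j\ne i}\sinh(\kappa_{ij}/2)\le\sinh(1/4)$. Therefore

$$
\mathcal F(\ln u)\ge\big[e^{-1/4}-(e^{1/2}-1)\big]\sum_{\rm edges}g_1g_2\mathcal D_{12}\ge\frac14\sum_{\rm edges}g_1g_2(u_2-u_1)^2 .
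$$

By the identity (10), the last sum equals $\langle E\rangle-E_g$. ∎

**Proof of Theorem 5.** Since $\Theta(\sigma,\sigma)=1$, we have $\|\phi\|_\infty\le\|\phi\|_\Theta$. As long as $f\ge1$, Eq. (14) therefore gives $\|\dot f\|_\infty\le\|\dot f\|_\Theta\le3N^2$. By the choice of $f_0$, the flow exists and stays on the exponential branch of (1) up to time $T$.

Let $F_r$ be the part of $F$ with $\ell(S)\le r$. By (14) and Lemma 2,

$$
|\mathcal F(F-F_r)|\le3\sum_j\sum_{S\ni j,\ \ell(S)>r}|S||F_S|\le\tfrac38N(1.07)^{-r}\le\varepsilon N/8 .
$$

The functional $\mathcal F$ vanishes on constants, so Lemma 3 gives

$$
\frac d{dt}\,\frac12\|f-f_0-F_r\|_\Theta^2=-\mathcal F(f-F_r)\le-\frac14\big(\langle E\rangle-E_g\big)+\frac{\varepsilon N}8 .
$$

After integration, the time averaged error is at most $2\|F_r\|_\Theta^2/T+\varepsilon N/2$. It thus suffices to take $T\ge4\|F_r\|_\Theta^2/(\varepsilon N)$.

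By Lemma 2,

$$
\|F_r\|_\Theta^2=\sum_{\ell(S)\le r}\frac{F_S^2}{\theta_S}\le N\max_{\ell(S)\le r}\theta_S^{-1}.
$$

Every such $S$ lies in a connected set $Q$ of at most $r+1$ sites. A connected set of $n+1$ sites is covered by a walk of $2n$ steps, so $|\mathcal Q|\le N(r+1)\Delta^{2r}$. Using $|S|!/|Q|^{|S|}\ge e^{-|Q|}$ in (4), we get $\theta_S^{-1}\le Ne^{O(r)}$. This gives $T\le N\varepsilon^{-C}$.

For a fully connected layer, (4) gives $\theta_S^{-1}\le4(2N/\nu)^{r+1}$, which proves the last statement. ∎
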